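# Bounding the regret of Pareto UCB1: a simpler proof

Claude

*Autonomous unpublished manuscript*

Abstract—**Pareto UCB1 is a policy for stochastic bandits with reward vectors. Drugan and Nowé proved that its expected Pareto regret is logarithmic in the number of plays. Their proof, like the usual proofs for UCB1, splits the pull of a suboptimal arm into three cases and estimates the errors of the compared arms separately. We give a proof without cases. A late pull forces the difference of two sample means to deviate from its expectation, and one application of Hoeffding's inequality bounds the probability of that deviation. The policy, the assumptions and the logarithmic term are unchanged, and the additive constant drops from $1+\pi^2/3$ to $3/2$. The same proof covers the version of the policy that does not know the number of optimal arms.**

## I. Introduction

Decisions are often judged by several criteria that cannot all be maximized at once. In a multi-objective multi-armed bandit, each pull returns a random vector with one entry per criterion, and several arms may be optimal. Drugan and Nowé [6] introduced the Pareto regret for this setting. They also extended UCB1 [2] to a policy called Pareto UCB1 and proved a finite-time logarithmic bound on its regret. Later work treats variants of that policy [5], [12] and different policies with logarithmic Pareto regret [7], [13], [14].

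In this paper, we give a simpler proof of the bound of Drugan and Nowé. The only result we quote is Hoeffding's inequality [8], on which the original proof also rests.

Section II fixes the model and the order on reward vectors. Section III recalls the Pareto regret and shows that the gap of a suboptimal arm is attained by a single optimal arm. This description of the gap is standard, see [3], and Xu [13] uses it in the regret analysis of another policy.

Section IV states the algorithm and the bound. The proof applies Hoeffding's inequality directly to the comparison of two indices. The closest earlier argument we know is that of Kalvit and Zeevi [9, Appendix E.1], who do this to study how UCB1 divides its pulls between two scalar arms with equal means. From Audibert, Munos and Szepesvári [1] we take the idea of examining one particular pull and bounding the time from below by the sum of two pull counts. The threshold on the number of pulls is that of [2]. Our contribution is to combine these ideas so that the whole theorem follows from one inequality.

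Section V compares the proof with earlier ones, and Section VI concludes. The Appendix contains the complete proof.

## II. Reward vectors and their order

### A. The reward model

We use the model of [6], with $K\ge 2$ arms and $D\ge 1$ objectives. The $k$-th pull of arm $i$ returns a vector $\mathbf X_{i,k}\in[0,1]^D$ with distribution $\mathbf P_i$ and mean $\mu_i=(\mu_i^1,\dots,\mu_i^D)$. These vectors are defined for every $k\ge1$ and are independent across pulls and across arms. The entries of one vector may depend on each other arbitrarily.

We write
$$\bar{\mathbf X}_{i,s}=\frac1s\sum_{k=1}^s\mathbf X_{i,k},$$
and $T_i(n)$ denotes the number of pulls of arm $i$ in the first $n$ plays. A scalar added to a vector is added to each of its entries.

### B. Pareto dominance

A vector $\mu$ *dominates* $\nu$ if $\mu^j\ge\nu^j$ for all $j$ and $\mu\ne\nu$. The two are *incomparable* if each is strictly larger than the other in some objective. The set $\mathcal A^*$ of *Pareto optimal arms* consists of the arms whose mean is dominated by no other mean.

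If $\mu$ does not dominate $\nu$, then $\nu^j\ge\mu^j$ for some $j$. This is all we need in order to compare two indices.

## III. Performance measured by the Pareto regret

The *gap* of arm $i$ is the shift that takes its mean out of the dominated region:
$$\Delta_i=\inf\{\epsilon>0:\ \mu_i+\epsilon\text{ is dominated by no }\mu_h,\ h\in\mathcal A^*\}.$$
Optimal arms have gap $0$. The *expected Pareto regret* after $n$ plays is $\sum_i\Delta_i\,\mathbb E[T_i(n)]$.

Put $\delta=\max_{h\in\mathcal A^*}\min_j(\mu_h^j-\mu_i^j)$. The vector $\mu_i+\epsilon$ is dominated by an optimal mean when $\epsilon<\delta$, and by none when $\epsilon>\delta$. Hence $\Delta_i=\max\{0,\delta\}$. In particular, if $\Delta_i>0$, there is an arm $h\neq i$ with
$$\mu_h^j-\mu_i^j\ge\Delta_i\qquad\text{for all }j. \tag{1}$$

**The wording of the definition.** In [6], the shifted vector is required to be incomparable with all optimal means. This gives the same infimum whenever such a shift $\epsilon_0$ exists. Indeed, $\epsilon_0\ge\Delta_i$, and every $\epsilon\in(\Delta_i,\epsilon_0]$ is also such a shift: $\mu_i+\epsilon$ is not dominated, and if it were at least some optimal mean in every objective, then so would $\mu_i+\epsilon_0$ be. The wording with non-domination, as in [7], also covers cases such as $D=1$, where it gives the usual gap.

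## IV. The Pareto UCB1 algorithm and its regret

The *index* of an arm is its sample mean plus a confidence radius. For an arm pulled $s$ times in the first $t$ plays, the radius is
$$c_{t,s}=\sqrt{\frac{2\ln(at)}{s}} .$$
Algorithm 1 with $a=\sqrt[4]{D|\mathcal A^*|}$ is the Pareto UCB1 policy of [6].

**Algorithm 1: Pareto UCB1 with parameter $a$**

1. Pull every arm once.
2. For $t=K,K+1,\dots$:
   - compute the index $\bar{\mathbf X}_{i,T_i(t)}+c_{t,T_i(t)}$ of each arm $i$;
   - let $\mathcal A'$ be the set of arms whose index is dominated by no other index;
   - at play $t+1$, pull an arm drawn uniformly from $\mathcal A'$.

*Theorem 1:* Run Algorithm 1 with $a\ge\sqrt[4]{D}$ on $K\ge2$ arms with arbitrary reward distributions on $[0,1]^D$. For every $n\ge1$, the expected Pareto regret after $n$ plays is at most
$$\sum_{i:\,\Delta_i>0}\frac{8\ln(an)}{\Delta_i}+\frac32\sum_{i:\,\Delta_i>0}\Delta_i . \tag{2}$$

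An arm with positive gap lies outside $\mathcal A^*$, and $3/2<1+\pi^2/3$. For $a=\sqrt[4]{D|\mathcal A^*|}$, the regret is therefore at most
$$\sum_{i\notin\mathcal A^*}\frac{8\ln\big(n\sqrt[4]{D|\mathcal A^*|}\big)}{\Delta_i}+\Big(1+\frac{\pi^2}{3}\Big)\sum_{i\notin\mathcal A^*}\Delta_i ,$$
which is Theorem 1 of [6]. A dominated arm can have gap $0$. Such an arm causes no regret, so (2) implies the last bound whether its term is omitted or read as infinite.

**Variants of the policy.** The empirical Pareto UCB1 of [6] takes $a=\sqrt[4]{DK}$, so that $|\mathcal A^*|$ need not be known. Theorem 1 covers this choice and the smaller one $a=\sqrt[4]{D}$. The proof does not use the uniformity of the draw, so (2) holds for every rule that picks an arm from $\mathcal A'$.

## V. Discussion on the proof

### A. Comparing with the three-case argument

Suppose that the index of a suboptimal arm $i$ is not dominated by the index of a better arm $h$. The proof in [6] follows [2] and distinguishes three explanations: arm $i$ is overestimated, arm $h$ is underestimated, or the radius of arm $i$ is still large. It then sums over the time, both pull counts and all optimal arms. The recent analysis of a multi-agent version [12] uses the same three cases.

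That proof can be shortened by fixing $h$ as in (1) and following a textbook treatment of UCB1, such as [4] or [11]. Table I includes this adaptation, since it is a stronger point of comparison than the original. The argument of [1] also estimates the two arms separately.

TABLE I. Steps in the proofs of the regret bound. Each proof also takes a union bound over the objectives.

| | Proof in [6] | Textbook proof with (1) | This paper |
|---|---|---|---|
| Arms compared with $i$ | all of $\mathcal A^*$ | one | one |
| Split of the index comparison | three cases | three cases | none |
| Kinds of deviation event | two | two | one |
| Series to estimate | two fourfold sums | two double sums | one double sum |

The split can be dropped for the following reason. Once the gap exceeds twice the radius of arm $i$, a further pull requires the two estimation errors together to cover the sum of the two radii. The errors are independent, so the radius appropriate to their difference is only the square root of the sum of the squared radii. There is thus no need to decide which estimate was at fault. This step uses the independence between arms, which is an assumption of [6].

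### B. Comparing with fixed-horizon arguments

Other short proofs for optimistic policies, such as [10], work on the event that all confidence bounds hold and charge $n$ to its complement. They need the complement to have probability of order about $1/n$, which holds when the radius is tuned to the horizon. It fails for Algorithm 1, so these arguments do not give Theorem 1.

*Example 1:* Let $D=1$, $K=2$ and $a=1$. Arm 1 is Bernoulli with mean $1/2$, and arm 2 always pays $0$. With probability $2^{-40}$, the first $40$ rewards of arm 1 are $0$. In that case, during the first $80$ plays the policy always pulls an arm with the fewest pulls. The index of arm 1 is then $\sqrt{2\ln(80)/40}<1/2$. A confidence bound therefore fails with probability at least $2^{-40}$ for every $n>80$, and charging $n$ to this event gives a bound linear in $n$. □

## VI. Conclusion

We proved the regret bound of Pareto UCB1 by comparing each suboptimal arm with one dominating arm and treating their two estimation errors as one random variable. This removes the case analysis and leaves one application of Hoeffding's inequality. The result contains the theorem of Drugan and Nowé, has a smaller additive constant, and also holds for indices that do not involve the number of optimal arms.

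## Appendix

**Hoeffding's inequality** [8, Theorem 2]. Let $Y$ be a sum of finitely many independent random variables, the $k$-th of which takes values in an interval of length $w_k$. Then, for $x>0$,
$$\mathbb P\{Y-\mathbb E Y\ge x\}\le\exp\Big(-2x^2\Big/\sum_k w_k^2\Big). \tag{3}$$
For $Y=\bar X^j_{i,s}-\bar X^j_{h,r}$ with $h\ne i$ and fixed $r,s,j$, there are $s$ terms with $w_k=1/s$ and $r$ terms with $w_k=1/r$. Thus $\sum_k w_k^2=1/r+1/s$.

**Proof of Theorem 1.** Fix an arm $i$ with $\Delta_i>0$, an arm $h$ satisfying (1), and an integer $s>u$, where $u=8\ln(an)/\Delta_i^2\ge 0$.

Suppose that $T_i(n)>s$. Let $t$ be the number of plays before the $(s+1)$-th pull of arm $i$, and let $r\ge1$ of them be pulls of arm $h$. Then $r+s\le t\le n$, and $s>u$ gives $\Delta_i\ge 2c_{t,s}$. At this pull the index of $h$ does not dominate the index of $i$, so for some objective $j$,
$$\bar X^j_{i,s}-\bar X^j_{h,r}\ \ge\ c_{t,r}-c_{t,s}.$$
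Adding $\mu_h^j-\mu_i^j\ge\Delta_i\ge2c_{t,s}$ turns the right-hand side into $c_{t,r}+c_{t,s}$, which is at least $\sqrt{c_{t,r}^2+c_{t,s}^2}$. Since $t\ge r+s$, we obtain
$$\big(\bar X^j_{i,s}-\bar X^j_{h,r}\big)-\big(\mu_i^j-\mu_h^j\big)\ \ge\ \sqrt{2\Big(\frac1r+\frac1s\Big)\ln\big(a(r+s)\big)} . \tag{4}$$

So $T_i(n)>s$ implies (4) for some $r\ge1$ and some $j\le D$. For fixed $r$ and $j$, the event (4) involves neither the time nor the policy, and by (3) its probability is at most $a^{-4}(r+s)^{-4}$. The union bound and $a^4\ge D$ give
$$\mathbb P\{T_i(n)>s\}\le\frac{D}{a^4}\sum_{r\ge1}\frac1{(r+s)^4}\le\int_s^\infty\frac{dx}{x^4}=\frac1{3s^3}.$$

There are at most $u+1$ integers in $[0,u]$, and $\sum_{s\ge1}s^{-3}\le1+\int_1^\infty x^{-3}\,dx=3/2$. Therefore
$$\mathbb E[T_i(n)]=\sum_{s\ge0}\mathbb P\{T_i(n)>s\}\le u+1+\frac12=\frac{8\ln(an)}{\Delta_i^2}+\frac32 .$$
Multiplying by $\Delta_i$ and summing over the arms with positive gap gives (2). □
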